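# Local Minimizers in the Multi-threshold Accelerated Failure Time Model: A Square-root Barrier for the Segment Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-stage procedure of Li and Jin (2018) cuts a sample of size $n$ into segments of length $m=O(\sqrt n)$ and applies one concave penalty to all increments between neighbouring segments. Its theory shows that some local minimizer selects the thresholds correctly. We ask when this can be improved to all local minimizers. We construct an uncensored model in which, for $m=O(\sqrt n)$ and with probability bounded away from zero, every concave penalty has an incorrect local minimizer, even a penalty chosen after seeing the data. The probability tends to one if $m=o(\sqrt n)$. The order $\sqrt n$ is sharp: for $\sqrt n\ll m\ll n$, suitably tuned SCAD or MCP gives, with probability tending to one, a strictly convex criterion with a correct minimizer. This converse assumes bounded data, a design that is nondegenerate given the threshold variable, independent censoring extending beyond the failure times, and equal segments with a random offset. If the concavity parameter is fixed, as in the original procedure, and $n^{-1/2}\ll\lambda\ll1$, the critical length among $m\gg\log n$ rises to $n^{2/3}(\log n)^{1/3}$.

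## 1. Introduction

Threshold models divide a population into subgroups according to one variable and fit a separate regression in each. For censored survival times, Li and Jin (2018) proposed a two-stage procedure under the accelerated failure time (AFT) model, building on Jin, Shi and Wu (2013) and the weighted least squares estimator of Stute (1993). The splitting stage cuts the ordered sample into segments of length $m$ and penalizes the increments of the coefficients, for instance by SCAD (Fan and Li, 2001) or MCP (Zhang, 2010). The refining stage searches the selected segments. Li, Li and Jin (2018) carried this strategy over to change planes. Both papers assume $m=O(\sqrt n)$.

The splitting criterion is not convex. The selection theorem of Li and Jin (2018, Theorem 3.2) states that it has a correct local minimizer, and their later results assume that this minimizer is the one in hand. A descent algorithm offers no such promise. The natural improvement would be to show that every local minimizer is correct, perhaps after a better choice of penalty.

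We show that this improvement is impossible throughout the range $m=O(\sqrt n)$, for every concave penalty, in a model without censoring (Theorem 3.1). Under the regularity conditions of Section 3, and with equal segments and a random offset, it becomes possible as soon as $\sqrt n\ll m\ll n$ (Theorem 3.3). The range used in the literature is therefore exactly the range in which no concave penalty has this property. We also find the critical length for SCAD and MCP with a fixed concavity parameter (Corollary 3.4).

Several earlier results are close to ours. Rojas and Wahlberg (2014) showed that the $L_1$ penalty produces false change points between two jumps of the same sign. We borrow their view of the cumulative residuals as a Brownian bridge. Selesnick, Parekh and Bayram (2015) and Malek-Mohammadi, Rojas and Wahlberg (2016) used concave penalties mild enough to keep the criterion convex. The latter gave sufficient conditions under which large jumps are recovered. Our lower bound limits this remedy and every other concave one.

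Loh and Wainwright (2017) proved uniqueness of stationary points when the curvature of the loss dominates the concavity of the penalty. Here that curvature is only of order $m/n$, and Theorem 3.3 also covers penalties that are far more concave. Zhang, Wainwright and Jordan (2017) built a design on which every separable penalty has a local minimizer with prediction error of order $n^{-1/2}$. Their theorem suggested the form of ours, but it does not transfer to the change point design, where the $L_1$ penalty predicts at a rate close to $1/n$ (Lin, Sharpnack, Rinaldo and Tibshirani, 2017). Our obstruction concerns the locations of the jumps.

Section 2 describes the criterion, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $A\succeq B$ means that $A-B$ is positive semidefinite. The letters $c$ and $K$ denote positive constants that may depend on the model and change from line to line. We write "w.h.p." for "with probability tending to one".

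## 2. Methodology for multiple thresholds under the AFT model

The log failure times satisfy

$$T_i=X_i^\top\beta_\ell+\varepsilon_i\quad\text{if }a_{\ell-1}<Z_i\le a_\ell,\qquad \ell=1,\dots,s+1,\tag{2.1}$$

where $X_i\in\mathbb R^p$, $a_0=-\infty$ and $a_{s+1}=\infty$. We observe $X_i$, $Z_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=1_{\{T_i\le C_i\}}$. Label the subjects so that $Z_1<\dots<Z_n$, and let $\nu_\ell=\sharp\{i:Z_i\le a_\ell\}$.

### 2.1. The splitting stage

A partition $0=n_0<\dots<n_q=n$ defines segments $I_j=\{n_{j-1}+1,\dots,n_j\}$. Boundary $k$ separates $I_k$ from $I_{k+1}$. In a segment of size $N$, the subject with the $r$th smallest $Y$ receives the weight

$$W_{[r]}=\delta_{[r]}\prod_{k<r}\Big(\frac{N-k+1}{N-k}\Big)^{1-\delta_{[k]}}.$$

This is $N$ times the Kaplan–Meier weight, so $W_i\ge\delta_i$ and $\sum_{i\in I_j}W_i\le N$. For $b=(b_1,\dots,b_q)$ and $d_k=b_{k+1}-b_k$, the splitting criterion is

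$$L(b)=\frac1{2n}\sum_{j=1}^q\sum_{i\in I_j}W_i(Y_i-X_i^\top b_j)^2+\sum_{k=1}^{q-1}\rho(\|d_k\|).\tag{2.2}$$

A *concave penalty* is any concave $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$. Such a function is nondecreasing, subadditive and lower semicontinuous. Put $\lambda=\lim_{t\downarrow0}\rho(t)/t\in[0,\infty]$. The class includes the $L_1$, bridge and $L_0$ penalties. It also includes SCAD and MCP, for which, with $\gamma>1$,

$$\rho'(t)=\min\Big\{\lambda,\frac{(\gamma\lambda-t)_+}{\gamma-1}\Big\}\quad\text{and}\quad\rho'(t)=\Big(\lambda-\frac t\gamma\Big)_+,$$

respectively. Both have $\rho'\ge\lambda/2$ on $(0,\gamma\lambda/2]$ and $\rho'=0$ on $[\gamma\lambda,\infty)$. A point is *stationary* if all directional derivatives of $L$ there are nonnegative.

### 2.2. The refining stage

Let $\mathcal A(b)=\{k:d_k\ne0\}$ be the active set. The estimate $\hat s(b)$ is the number of maximal runs of consecutive integers in $\mathcal A(b)$. The refining stage searches only the two segments adjacent to the first boundary of each run. It cannot change $\hat s$ or find a threshold elsewhere.

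Let $k_\ell$ index the segment containing subject $\nu_\ell$. We call $b$ *correct* if $\mathcal A(b)$ is contained in the union of the pairs $\{k_\ell-1,k_\ell\}$ and meets each pair. This is the conclusion of the selection theorem.

Let $e(b)$ be the Hausdorff distance between $\{n_k:k\in\mathcal A(b)\}$ and $\{\nu_1,\dots,\nu_s\}$, with $e(b)=\infty$ if $\mathcal A(b)$ is empty. For a correct $b$, $e(b)$ is at most the largest segment size.

### 2.3. Remarks

A partition is *regular* if it is independent of the data and all segment sizes lie in $[m,2m]$. Li and Jin count events rather than subjects, so their partition is regular when there is no censoring.

The *shifted* partition draws $n_1$ uniformly from $\{m,\dots,2m-1\}$, continues in steps of $m$, and adds any remainder to the last segment. It is regular.

## 3. Asymptotic theory

The lower bound uses one fixed model.

**Example 1.** Let $Z$, $X$ and $\varepsilon^*$ be independent and uniform on $[0,1]$, $[1,2]$ and $[-1/4,1/4]$. Put $\varepsilon=\varepsilon^*1_{\{X\le3/2\}}$, and take $p=1$, $s=3$ and

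$$(a_1,a_2,a_3)=(\tfrac14,\tfrac12,\tfrac34),\qquad(\beta_1,\dots,\beta_4)=(1,2,3,D),\qquad D=2000.$$

Let $C$ be independent and uniform on $[5000,5001]$, so that nothing is censored.

This model satisfies Assumptions (A1)–(A3) and (A6) of Li and Jin (2018). The indicator in $\varepsilon$ is there only to meet (A6).

**Theorem 3.1.** *Consider Example 1, and let $R_n\ge1$ satisfy $R_n/\sqrt n\to x\in[0,\infty)$. There are an absolute constant $\kappa$ and events $E_n$ with $P(E_n)\to\exp(-\kappa x^2)$ such that the following holds on $E_n$ for all large $n$. For every partition into segments of size at most $R_n$ and every concave penalty, $L$ has a local minimizer $b$ with $e(b)>R_n$. In particular, $b$ is not correct.*

The event does not depend on the penalty or the partition. Hence no rule for choosing $\rho$ avoids the conclusion, whether it uses BIC, cross-validation or the true parameters. The proof rests on a dichotomy. A penalty whose slope drops appreciably can hold the large jump in a wrong place. A penalty whose slope does not drop acts like the $L_1$ penalty on the two small jumps, and creates a false jump between them.

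The remaining results use the following assumptions.

- **(B1)** Before sorting, the $(X_i,Z_i,\varepsilon_i)$ are i.i.d., $Z$ is continuous, $E(\varepsilon\mid X,Z)=0$, and $\|X\|,|\varepsilon|\le K_0$. The parameters are fixed, each subgroup has positive probability, and $\beta_\ell\ne\beta_{\ell+1}$.
- **(B2)** $E(XX^\top\mid Z)\succeq c_0I_p$ almost surely, for some $c_0>0$.
- **(B3)** The $C_i$ are i.i.d., continuous and independent of the other variables, and $g=P(C>U)>0$ for some upper bound $U$ of $T$.

Example 1 satisfies all three. For SCAD and MCP, the failure extends to the number of thresholds.

**Theorem 3.2.** *Use SCAD or MCP with $\lambda\sqrt n\to\infty$ and $\gamma\lambda\to0$, and a regular partition with $m/\log n\to\infty$ and $m=o(n)$.*

*(a) Assume (B1)–(B3) and $s\ge1$. Assume also that $\lambda m\to\infty$ or that there is no censoring. There is a constant $K_1$ such that, if $\lambda\ge K_1m/n$, then w.h.p. some local minimizer has $\hat s=2s$.*

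*(b) Take Example 1 with its thresholds removed ($s=0$, $\beta_1=1$), and let $m\le n^{3/4}$. There is a constant $c_1>0$ such that, if $\gamma\lambda\le c_1\sqrt{\log n/m}$, then for each fixed $N\ge1$ w.h.p. some local minimizer has $\hat s=N$.*

The tuning of Li and Jin has $m\asymp\sqrt n$, $\gamma=2.4$, $\lambda\to0$ and $\lambda\sqrt n/\log n\to\infty$. It satisfies the tuning conditions of part (a).

The converse shows that the constraints found so far are essentially the only ones.

**Theorem 3.3.** *Assume (B1)–(B3) with $s\ge0$. Use SCAD or MCP and the shifted partition, with*

$$m=o(n),\qquad\lambda\sqrt n\to\infty,\qquad\lambda n/m\to0,\qquad\gamma\lambda\to0.\tag{3.1}$$

*There is a constant $K_2$ such that, if $\gamma\lambda\ge K_2\sqrt{\log n/m}$, then w.h.p. $L$ has exactly one stationary point. It is the weighted least squares fit with active set $\bigcup_\ell\{k_\ell-1,k_\ell\}$, so it is correct and has $\hat s=s$. If also $\gamma m/n\to\infty$, then $L$ is strictly convex w.h.p.*

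**Corollary 3.4.** *Use the shifted partition with $m=o(n)$.*

*(a) If $m/\sqrt n\to\infty$, there is a choice of $(\lambda,\gamma)$, depending only on $m$ and $n$, for which SCAD or MCP gives w.h.p. a strictly convex criterion with a correct minimizer in every model satisfying (B1)–(B3). If $m=O(\sqrt n)$, no choice of concave penalty makes all local minimizers correct w.h.p. in Example 1.*

*(b) Use SCAD or MCP with $\gamma$ fixed, and put $m_*=n^{2/3}(\log n)^{1/3}$. If $m/m_*\to\infty$, there is a choice of $\lambda$ for which w.h.p. the stationary point is unique and correct in every model satisfying (B1)–(B3). If $\log n\ll m\ll m_*$ and $n^{-1/2}\ll\lambda\ll1$, let $p_n$ and $p_n'$ be the probabilities that some local minimizer has $\hat s\ne s$ in Example 1 and in its version without thresholds. Then $\max(p_n,p_n')\to1$.*

Finally, the random offset guards against a real failure.

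**Proposition 3.5.** *Use SCAD or MCP under (3.1), with a nonrandom partition whose interior segments have size $m$ and whose end segments have size in $[m,2m]$. Let $X=1$ and $(\beta_1,\beta_2,\beta_3)=(1,2,3)$, with no censoring. Let $Z$ and $\varepsilon$ be independent and uniform on $[0,1]$ and $[-1/4,1/4]$. There are thresholds $a_{1,n}\to1/3$ and $a_{2,n}\to2/3$ for which an incorrect local minimizer exists with probability bounded away from zero.*

## 4. Discussion

Our results do not contradict the existence of a correct local minimizer. Nor do they show that a particular algorithm, such as coordinate descent with warm starts, reaches an incorrect one. They show that for $m=O(\sqrt n)$ a guarantee must use more than local optimality. Under the conditions of Theorem 3.3, stationarity alone is enough. The constant $\kappa$ in Theorem 3.1 is large, and we have not tried to reduce it.

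Theorem 3.1 concerns one penalty applied to all increments, as in (2.2). It does not cover weights that vary with the boundary, including those induced by standardizing the design. Such weights can repair the $L_1$ penalty in homogeneous designs (Hejný, Wallin, Bogdan and Kos, 2024).

Assumption (B2) excludes designs containing both an intercept and $Z$ itself, as in the numerical examples of Li and Jin. Theorem 3.3 also does not cover unbounded responses or segments defined by event counts under censoring. We have not determined the critical length in these cases.

## Appendix A. Matrix representation of criterion (2.2)

Put

$$A_j=\frac1n\sum_{I_j}W_iX_iX_i^\top,\qquad c_j=\frac1n\sum_{I_j}W_iX_iY_i,\qquad\xi_j=\frac1n\sum_{I_j}W_iX_i\varepsilon_i.$$

When $A_j$ is invertible, let $\hat b_j=A_j^{-1}c_j$. If $I_j$ lies in subgroup $\ell$, then $c_j=A_j\beta_\ell+\xi_j$. The cumulative residuals of $b$ are

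$$u_0=0,\qquad u_k=\sum_{j\le k}(A_jb_j-c_j).$$

A *stretch* $J$ is a set of consecutive segments, and $A_J$ and $\xi_J$ are the corresponding sums.

**Lemma A.1.** *Let $\mathcal F$ be a possibly empty set of boundaries. Let $b$ be a local minimizer of $L$ subject to $d_k=0$ for $k\in\mathcal F$. Then $u_q=0$, and for $k\notin\mathcal F$,*

$$\|u_k\|\le\lambda,\qquad u_k=\rho'(\|d_k\|)\,d_k/\|d_k\|\ \text{ if }d_k\neq0,\tag{A.1}$$

*where the derivative exists. If also $\|u_k\|<\lambda$ for all $k\in\mathcal F$, then $b$ is an unconstrained local minimizer. The conditions $u_q=0$ and (A.1) hold at every stationary point, with $\mathcal F$ empty.*

*Proof.* In the coordinates $(b_1,d_1,\dots,d_{q-1})$, the loss has gradient $u_q$ in $b_1$ and $u_q-u_k$ in $d_k$. Nonnegativity of the directional derivatives gives $u_q=0$, and $\|u_k\|\le\lambda$ when $d_k=0$.

When $d_k\neq0$, the tangential directions show that $u_k=\alpha d_k/\|d_k\|$. The radial directions give $\rho'_-\le\alpha\le\rho'_+$ at $\|d_k\|$, and concavity forces equality.

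For sufficiency, write a small perturbation as $h'+h''$, where $h'$ respects the constraints and $h''$ is supported on $\mathcal F$. Then $L(b+h')\ge L(b)$, and

$$L(b+h'+h'')-L(b+h')\ge\sum_{k\in\mathcal F}\big\{\rho(\|h''_k\|)-(\|u_k\|+o(1))\|h''_k\|\big\}\ge0.\qquad\square$$

**Lemma A.2.** *Assume (B1)–(B3) and a regular partition with $m/\log n\to\infty$.*

*(i) W.h.p., $\sum_{i\in I}W_iX_iX_i^\top\succeq c|I|I_p$ for every set $I$ of at least $K\log n$ consecutive subjects. In particular, $c(m/n)I_p\preceq A_j\preceq K(m/n)I_p$ for all $j$.*

*(ii) Given the $Z_i$ and the partition, $E\|\xi_j\|^2\le Km/n^2$. Moreover $\Delta:=\max_J\|\xi_J\|=O_p(n^{-1/2}+m^{-1})$. The term $m^{-1}$ is absent without censoring.*

*(iii) If $m\ge\sqrt n$, then w.h.p. $\|\xi_J\|\le K\sqrt{|J|m\log n}/n$ for all stretches $J$.*

*Proof.* (i) We have $W_i\ge1_{\{C_i>U\}}$. Given the $Z_i$, the matrices $1_{\{C_i>U\}}X_iX_i^\top$ are independent and bounded, with means $\succeq gc_0I_p$. Apply Hoeffding's inequality entrywise, with a union bound over at most $n^2$ sets. The upper bound follows from $\sum_{I_j}W_i\le2m$.

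(ii) We use Efron's (1967) redistribution of mass to the right. Condition on the partition and on all $(X_i,Z_i,\varepsilon_i)$. Fix a segment, and let $\varphi_i$ be one coordinate of $X_i\varepsilon_i$, so that $|\varphi_i|\le K_0^2$.

Let $r(t)$ be the number at risk in the segment. Let $w(t)$ be the product of $r/(r-1)$ over the censoring times up to $t$ at which $r\ge2$. Then $W_i=\delta_iw(T_i)$. The process

$$\sum_i\varphi_i\,w(t\wedge T_i)\,1_{\{i\text{ is not censored by time }t\}}$$

starts at $\sum\varphi_i$ and equals $\sum W_i\varphi_i$ at $t=U$.

When subject $i$ is censored and $r\ge2$, this process jumps by $w(t-)(\Phi-r\varphi_i)/(r-1)$, where $\Phi$ is the sum of $\varphi$ over the risk set. These possible jumps are at most $2K_0^2w(t-)$ in size, and they sum to zero over the risk set. All subjects at risk have the same censoring hazard $d\Lambda$, so the realized jumps add up to a martingale $M_j$. There is at most one further jump $B_j$, which occurs when $r=1$. Thus

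$$\sum_{I_j}W_i\varphi_i=\sum_{I_j}\varphi_i+M_j+B_j,\qquad|B_j|\le K_0^2w(U),\qquad[M_j]\le Km\,w(U)^2.\tag{A.2}$$

For $\theta\ge1$, the compensator of $w^\theta$ has increment $w^\theta r\{(r/(r-1))^\theta-1\}\,d\Lambda$ on $\{r\ge2\}$. The factor multiplying $w^\theta d\Lambda$ is bounded by a constant $c_\theta$, and $\Lambda(U)=-\log g$. Gronwall's inequality gives $Ew(U)^\theta\le g^{-c_\theta}$.

Now condition only on the $Z_i$ and the partition. The variables $\sum_{I_j}\varphi_i+M_j$ are independent, with mean zero and variance at most $Km$. Also $EB_j^2\le K$, and $B_j=0$ without censoring. Kolmogorov's maximal inequality and $\sum_j|B_j|=O_p(n/m)$ prove (ii).

(iii) For $r\ge\theta\ge2$ we have $r\{(r/(r-1))^\theta-1\}\le r(e^{2\theta/r}-1)\le7\theta$. Take $\theta=\sqrt m$, and let $\tilde w$ be the part of the product $w(U)$ taken over times with $r\ge\sqrt m$. The same argument gives $E\tilde w^\theta\le g^{-7\theta}$. Hence

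$$P(\tilde w>eg^{-7})\le e^{-\sqrt m},\qquad P(w(U)>m^{1/4})\le Km^{-3}.$$

Since $q\le m$, w.h.p. neither event occurs in any segment. Fewer than $\sqrt m$ censoring times have $r<\sqrt m$. So w.h.p. $[M_j]\le Km$ for all $j$.

Stop each $M_j$ when $w$ first exceeds $m^{1/4}$; w.h.p. this changes nothing. Put $\eta=\pm\sqrt{\log n/(|J|m)}$. For large $n$, every jump $y$ of a stopped martingale satisfies $|\eta y|\le1/2$. The product of $1+\eta y$ over all jumps in $J$ has mean one. Since $1+z\ge e^{z-z^2}$ for $|z|\le1/2$, the product is at least $\exp(\eta\sum_JM_j-\eta^2\sum_J[M_j])$. Markov's inequality and a union bound give $|\sum_JM_j|\le K\sqrt{|J|m\log n}$ for all $J$, w.h.p.

Hoeffding's inequality gives the same bound for $\sum\varphi_i$. Finally, $|\sum_JB_j|\le(|J|\sum_jB_j^2)^{1/2}$ and $\sum_jB_j^2=O_p(q)=O_p(m)$. $\square$

We record two consequences of part (i). On a stretch $J$ inside subgroup $\ell$, the least squares value is $\beta_\ell+A_J^{-1}\xi_J$. For every initial part $J'$ of $J$,

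$$\|\xi_{J'}-A_{J'}A_J^{-1}\xi_J\|\le K\Delta.\tag{A.3}$$

Next, let $J$ consist of at most three segments and contain at least $fm\gg\log n$ subjects from each of subgroups $\ell$ and $\ell+1$. Split $A_J=A^-+A^+$ accordingly. The least squares value is

$$\bar b=\beta_\ell+A_J^{-1}A^+(\beta_{\ell+1}-\beta_\ell)+A_J^{-1}\xi_J,$$

and a symmetric formula holds with $\beta_{\ell+1}$ and $A^-$. Therefore

$$\min(\|\bar b-\beta_\ell\|,\|\bar b-\beta_{\ell+1}\|)\ge cf-\|A_J^{-1}\xi_J\|.\tag{A.4}$$

## Appendix B. Proofs of the results in Section 3

### B.1. Proof of Theorem 3.1

Write $R=R_n$. For $i'\le i\le i''$, define

$$S(i',i)=\frac1n\sum_{i'<r\le i}X_r\varepsilon_r,\qquad\Gamma(i',i,i'')=\frac{\sum_{i'<r\le i}X_r^2}{\sum_{i'<r\le i''}X_r^2}\,S(i',i'')-S(i',i).$$

Let $\Gamma_n=\max_{\nu_1\le i\le\nu_2}\Gamma(\nu_1,i,\nu_2)$ and $v=E(X^2\varepsilon^2)$. By Donsker's theorem, $\sqrt n\,\Gamma_n$ converges in law to $\sqrt{v/4}$ times the maximum of a Brownian bridge. That maximum exceeds $y\ge0$ with probability $e^{-2y^2}$.

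With an absolute constant $K_3$ fixed at the end, put

$$E_n=\{\Gamma_n>K_3R/n\}\cap\{|\nu_\ell/n-\ell/4|\le0.01,\ \ell=1,2,3\}.$$

Then $P(E_n)\to\exp(-8K_3^2x^2/v)$.

Work on $E_n$. Suppose that, for some partition and penalty, every local minimizer has $e(b)\le R$. We derive a contradiction. Below, how large $n$ must be does not depend on the partition or the penalty.

Here $W_i=1$ and $|I_j|/n\le A_j\le4|I_j|/n$. After dropping a constant, the loss is $\frac12\sum A_j(b_j-\hat b_j)^2$. Each $\hat b_j$ is a weighted average of the ratios $T_i/X_i$, and each ratio is within $1/4$ of the coefficient of its subgroup.

Let $V_\ell=\{k:|n_k-\nu_\ell|\le R\}=\{k_\ell^-,\dots,k_\ell^+\}$. This set is nonempty, and $n_{k_\ell^-}\le\nu_\ell\le n_{k_\ell^+}$. Let $b^*$ be a global minimizer of $L$. Let $b^\circ$ be a global minimizer subject to $d_k=0$ for all $k\in V_3$. By supposition, $\mathcal A(b^*)$ lies in $V_1\cup V_2\cup V_3$ and meets each $V_\ell$.

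Truncation shows that both vectors take values in $[3/4,D+1/4]$. Put $\zeta=16DR/n$. For either vector,

$$|u_k-u_{k'}|\le\zeta\quad\text{whenever }|n_k-n_{k'}|\le4R.\tag{B.1}$$

*Step 1: jumps away from the third threshold are small.* Replacing $b_j$ by a neighbouring value cannot increase the penalty, by subadditivity. So at a global minimizer, $b_j$ is at least as close to $\hat b_j$ as either neighbour is. If $b_j\ne b_{j+1}$, applying this to both segments shows that $(b_j+b_{j+1})/2$ lies between $\hat b_j$ and $\hat b_{j+1}$. Consequently:

- if both segments lie to the left of $\nu_3$, both values are at most $23/4$, and the jump is at most $5$;
- if both lie to the right of $\nu_3$, both values are at least $D-3/4$.

These statements hold for $b^*$. They also hold for $b^\circ$ within each of the two *outer parts*, $j\le k_3^--1$ and $j\ge k_3^++2$, where the replacement respects the constraints.

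*Step 2: the penalty grows at most linearly.* Let $k\in V_1$ be the first active boundary of $b^*$, and let $t=|d_k^*|$. By Step 1, $b_1^*=\dots=b_k^*$ and $b^*_{k+1}$ lie in $[0,6]$. Hence $\rho'(t)=|u_k^*|\le24$.

Replacing $b_1^*,\dots,b_k^*$ by $b^*_{k+1}$ saves $\rho(t)$ and raises the loss by at most $72$. So $\rho(t)\le72$. By concavity, $\rho(y)\le72+24y$ for all $y\ge0$.

*Step 3: the penalty is almost linear on $[0,5]$.* Consider the vector equal to $2$ for $j\le k_3^++1$ and to $D$ afterwards. It satisfies the constraints, and its loss is at most $4$ for large $n$. Thus $L(b^\circ)\le76+24D<50000$.

Suppose that both jumps of $b^\circ$ at the boundaries $k_3^--1$ and $k_3^++1$ are smaller than $5$. Then either $b^\circ_{k_3^--1}\ge995$ or $b^\circ_{k_3^++2}\le1005$. By Step 1, the corresponding outer part is constant. It contains at least $n/5$ subjects, so the loss is at least $991^2/10>50000$. This is a contradiction, so one of the two jumps has size $y\ge5$.

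Since $e(b^\circ)>R$, the vector $b^\circ$ is not a local minimizer of $L$. By Lemma A.1, $|u_k^\circ|\ge\lambda$ for some $k\in V_3$; in particular $\lambda<\infty$. By (A.1) and (B.1), $\rho'(y)\ge\lambda-\zeta$. Concavity and Step 1 now give

$$|u_k^*|\ge\lambda-\zeta\quad\text{for all }k\in\mathcal A(b^*)\cap(V_1\cup V_2).\tag{B.2}$$

*Step 4: signs.* We claim that $u^*\ge\lambda-4\zeta$ on $V_1\cup V_2$. If $\lambda\le2\zeta$, this follows from $u^*\ge-\lambda$.

Let $\lambda>2\zeta$. By (B.1) and (B.2), all jumps of $b^*$ in $V_\ell$ have the same sign, for $\ell=1,2$. It suffices to rule out the negative sign, in which case $u^*\le-\lambda+2\zeta$ on $V_\ell$.

Let $P_\ell=\{k_{\ell-1}^++1,\dots,k_\ell^-\}$, with $k_0^+=0$. These segments lie in subgroup $\ell$, they satisfy $\sum_{P_\ell}A_j\ge1/5$, and $b^*$ has a constant value $h_\ell$ on them. Since $u^*\ge-\lambda$ everywhere,

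$$\sum_{P_\ell}A_j(h_\ell-\hat b_j)\le2\zeta,\qquad\sum_{P_{\ell+1}}A_j(h_{\ell+1}-\hat b_j)\ge-2\zeta.$$

Hence $h_\ell\le\ell+1/4+10\zeta$ and $h_{\ell+1}\ge\ell+3/4-10\zeta$. For large $n$ this contradicts $h_{\ell+1}<h_\ell$, and the claim follows.

*Step 5: the bridge.* Put $i'=n_{k_1^+}$ and $i''=n_{k_2^-}$. Since $b^*$ is constant on $P_2$, for $k_1^+\le k\le k_2^-$ we have

$$u_k^*=(1-t_k)u^*_{k_1^+}+t_ku^*_{k_2^-}+\Gamma(i',n_k,i''),$$

where $t_k\in[0,1]$ is the ratio in the definition of $\Gamma$. The left side is at most $\lambda$, so Step 4 gives $\Gamma(i',n_k,i'')\le4\zeta$.

The variables are bounded and $i''-i'\ge n/5$. So moving each argument of $\Gamma$ by at most $R$ changes it by at most $KR/n$, with $K$ absolute. Therefore $\Gamma_n\le(64D+K)R/n$. Taking $K_3=64D+K$ contradicts the definition of $E_n$. $\square$

### B.2. Proof of Theorem 3.2

For a set $\mathcal S$ of boundaries, let $b^{\mathcal S}$ be the weighted least squares fit with jumps only in $\mathcal S$. Its cumulative residuals vanish on $\mathcal S$. If all its jumps exceed $\gamma\lambda$, the penalty is locally constant among vectors with this active set. If also $\|u_k\|<\lambda$ off $\mathcal S$, then $b^{\mathcal S}$ is a local minimizer by Lemma A.1.

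In both parts, $\Delta=o_p(\lambda)$ by Lemma A.2. So by (A.3), the residual condition holds w.h.p. on all stretches lying inside one subgroup.

(a) Take $\mathcal S=\bigcup_\ell\{k_\ell-2,k_\ell+1\}$. The long stretches lie inside single subgroups, and their fitted values converge to the $\beta_\ell$.

The short stretch $\{k_\ell-1,k_\ell,k_\ell+1\}$ contains a full segment from each of two subgroups. By (A.4) and Lemma A.2(ii), its fitted value is w.h.p. bounded, and at distance at least $c$ from both $\beta_\ell$ and $\beta_{\ell+1}$. Hence all jumps exceed $\gamma\lambda$.

Inside a short stretch, $\|u_k\|\le Km/n$. This is less than $\lambda$ if $K_1>K$. No two elements of $\mathcal S$ are adjacent, so $\hat s=2s$.

(b) The variable $X\varepsilon$ is bounded, symmetric and nondegenerate. By the Paley–Zygmund inequality, there is $p_0\in(0,1)$ such that, for all $r\ge1$, a sum of $r$ copies exceeds $c\sqrt r$ with probability at least $p_0$.

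Divide a segment into $h=\lfloor\log n/(8\log(1/p_0))\rfloor$ groups, each of size at least $m/(2h)$. With probability at least $p_0^h\ge n^{-1/8}$, the sum of $X_i\varepsilon_i$ over the segment exceeds $c\sqrt{hm/2}$. In that case $\hat b_j-1\ge2c_1\sqrt{\log n/m}$, for a suitable $c_1$.

Divide the segments into $2N+1$ consecutive ranges of nearly equal size. Since $q\ge n^{1/4}/2$, w.h.p. each of the $N$ even-numbered ranges contains such a segment. Choose one in each, and let $\mathcal S$ consist of their boundaries.

The other stretches contain at least $cn$ subjects each, so their fitted values are $1+O_p(n^{-1/2})$. All jumps therefore exceed $\gamma\lambda$ w.h.p., and $\hat s=N$. $\square$

### B.3. Proof of Theorem 3.3

Conditions (3.1) imply $m/\sqrt n\to\infty$. So Lemma A.2 applies in full, and $\Delta=o_p(\lambda)$. A global minimizer exists w.h.p. We show that every stationary point $b$ equals the stated fit.

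*Step 1: the segments containing thresholds separate from the rest.* Choose $f_n\to0$ with $f_n/(\lambda n/m+\gamma\lambda)\to\infty$. Then $f_nm\gg\log n$.

The offset makes $\nu_\ell-n_{k_\ell-1}$ uniform on $\{1,\dots,m\}$ whenever $2m\le\nu_\ell\le n-2m$. So w.h.p. each segment $k_\ell$ contains at least $f_nm$ subjects from each of its two subgroups.

By (A.1), $\|A_j(b_j-\hat b_j)\|=\|u_j-u_{j-1}\|\le2\lambda$. Hence $\|b_j-\hat b_j\|\le K\lambda n/m=o(f_n)$. Also

$$\max_j\|A_j^{-1}\xi_j\|\le K\sqrt{\log n/m}=o(f_n).$$

By (A.4), the jumps at $k_\ell-1$ and $k_\ell$ are at least $cf_n>\gamma\lambda$. Therefore $u_{k_\ell-1}=u_{k_\ell}=0$ and $b_{k_\ell}=\hat b_{k_\ell}$.

*Step 2: there are no other jumps.* Consider the segments $k_{\ell-1}<j<k_\ell$, with $k_0=0$ and $k_{s+1}=q+1$. All sums below run over this range, and $u$ vanishes at both of its ends.

Put $v_j=b_j-\beta_\ell$ and $Q=\sum v_j^\top A_jv_j$. Since $u_j-u_{j-1}=A_jv_j-\xi_j$, summation by parts and (A.1) give

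$$Q+\sum_k\rho'(\|d_k\|)\|d_k\|=\sum_j\xi_j^\top v_j,\tag{B.3}$$

where terms with $d_k=0$ are zero.

Call a jump *large* if its norm exceeds $\gamma\lambda/2$. Let $N$ be the number of large jumps, and let $\Theta$ be the sum of the norms of the others. The large jumps cut the range into $N+1$ stretches $J$. On each, write

$$\xi_j=A_jA_J^{-1}\xi_J+(\xi_j-A_jA_J^{-1}\xi_J).$$

The partial sums of the second term vanish at both ends of $J$. By (A.3), w.h.p. they are at most $\lambda/4$ in norm, uniformly in $J$. Use the Cauchy–Schwarz inequality on the first term and summation by parts on the second. This bounds the right side of (B.3) by

$$\sqrt{GQ}+\lambda\Theta/4,\qquad G=\sum_J\xi_J^\top A_J^{-1}\xi_J.$$

The left side of (B.3) is at least $Q+\lambda\Theta/2$. Hence

$$Q+\lambda\Theta/4\le\sqrt{GQ},\qquad\text{and so}\quad Q\le G.\tag{B.4}$$

Lemma A.2 gives $G\le K(N+1)\log n/n$. On the other hand, $\sum\|d_k\|^2\le4\sum\|v_j\|^2$ gives $Q\ge cN\gamma^2\lambda^2m/n$. If $K_2$ is large enough, these bounds force $N=0$.

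There is then a single stretch $J$, and $\sum A_jv_j=\xi_J$ because $u$ vanishes at its ends. The Cauchy–Schwarz inequality gives $G\le Q$, so (B.4) yields $\Theta=0$. Thus $b$ is constant on the range and equals its least squares value. This proves uniqueness.

*Step 3: convexity.* For both penalties, $\rho(t)+t^2/\{2(\gamma-1)\}$ is convex and nondecreasing. The Hessian of the loss in $b$ is at least $cm/n$ times the identity, and $\sum\|d_k\|^2\le4\sum\|b_j\|^2$. So $L$ is strictly convex once $cm/n>4/(\gamma-1)$. $\square$

### B.4. Proof of Corollary 3.4

(a) Put $\omega=m/\sqrt n$, $\lambda=n^{-1/2}\omega^{1/3}$ and $\gamma=n^{1/2}\omega^{-2/3}$. All conditions of Theorem 3.3 hold, including $\gamma m/n\to\infty$. For the negative statement, apply Theorem 3.1 with $R_n=x\sqrt n\ge2m$.

(b) If $m/m_*\to\infty$, take $\lambda=\omega'\sqrt{\log n/m}$, with $\omega'\to\infty$ slowly enough that $\lambda n/m\to0$. Theorem 3.3 applies.

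If $m=o(m_*)$, then $m/n=o(\sqrt{\log n/m})$. So for each large $n$, either $\lambda\ge K_1m/n$ or $\gamma\lambda\le c_1\sqrt{\log n/m}$. Apply Theorem 3.2 along the two subsequences. $\square$

### B.5. Proof of Proposition 3.5

Choose segments $k_1$ and $k_2$ at positions near $n/3$ and $2n/3$. Set $a_{1,n}=n_{k_1-1}/n+\lambda$ and $a_{2,n}=n_{k_2}/n-\lambda$. Put

$$\alpha_1=(\nu_1-n_{k_1-1})/n,\qquad\alpha_2=(n_{k_2}-\nu_2)/n.$$

Consider the event on which both $\alpha_\ell$ lie in $[\lambda-2n^{-1/2},\lambda-n^{-1/2}]$ and

$$\max_{k_1\le k<k_2}\Gamma(n_{k_1},n_k,n_{k_2-1})>3n^{-1/2}.$$

Its probability is bounded away from zero, by the central limit theorem, Donsker's theorem and the independence of $Z$ and $\varepsilon$. On this event, segment $k_\ell$ contains subject $\nu_\ell$, because $\sqrt n\ll n\lambda\ll m$.

Delete from $L$ the penalty terms at $k_1-1$ and $k_2$. Let $b$ minimize the result subject to $d_k=0$ on $\mathcal F=\{k_1,k_2-1\}$. Then $u_{k_1-1}=u_{k_2}=0$, and $|u_k|\le\lambda$ off $\mathcal F$.

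Since $\lambda n/m\to0$, the jumps at $k_1-1$ and $k_2$ are $1+o_p(1)$. The deleted terms are constant near such jumps. So w.h.p. $b$ is a constrained local minimizer of $L$.

Let $y=(m/n)(b_{k_1}-2)$. The scores $\xi_j$ of the four segments adjacent to $\mathcal F$ are $o_p(n^{-1/2})$. Hence

$$u_{k_1}=\alpha_1+y+o_p(n^{-1/2}),\qquad u_{k_1+1}=\alpha_1+2y+o_p(n^{-1/2}).$$

It follows that $u_{k_1}=(\alpha_1+u_{k_1+1})/2+o_p(n^{-1/2})$, which lies in $(-\lambda,\lambda)$ w.h.p. on our event. The same argument applies to $u_{k_2-1}$. By Lemma A.1, $b$ is a local minimizer of $L$.

If $b$ were correct, it would be constant on the segments $k_1,\dots,k_2$, with value $2+O_p(n^{-1/2})$. Then $u_{k_1}$ and $u_{k_2-1}$ would both be at least $\lambda-2n^{-1/2}-o_p(n^{-1/2})$. The interpolation identity in Step 5 of B.1 would give $u_k>\lambda$ for some $k$, contradicting (A.1). $\square$
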